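# Overlap from Homophily: Spillovers under Arbitrary Selection into Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network propensity score methods require overlap in the treatment of a person's friends. I ask when the network itself supplies it. In an undirected dyadic model with linear spillovers, the spillover received by non-participants is estimable at the root-$n$ rate, uniformly over all selection rules, if and only if one constant of the network is finite. Deterministic eligibility rules are included. The constant equals one under homophily, and then no rule has a larger variance bound than a randomized experiment with the same expected number of treated friends. I give a feasible estimator, extend the overlap bound to neighborhoods of any finite radius, and show that directed links cost a logarithm. For the average partial effect, networks built from independent traits have a sharp threshold at a homophily index of about $0.7047$.

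## 1 Introduction

Observational comparisons rest on unconfoundedness and overlap. Sánchez-Becerra (2022) derives the first from a model of selection and link formation. He shows that spillovers can be identified by weighting on a *network propensity score*, whose new component is the probability $p_f$ that a friend is treated. Overlap remains an assumption: his identification result needs $0<p_f<1$, and his limit theory keeps $p_f$ away from both ends.

The assumption looks weakest where the method is most useful. Programs are often assigned by an income cutoff or by occupation, so that a person's own propensity score is zero or one. People also befriend others like themselves, which appears to push $p_f$ toward the boundary too. This paper asks which networks guarantee overlap *whatever the selection rule*.

The answer depends on the estimand. Consider first the spillover that non-participants actually receive, as in studies of households ineligible for a transfer (Angelucci and De Giorgi, 2009). Measuring it requires non-participants to have some chance of untreated friends, and homophily provides that chance. If $D$ is own treatment, $L$ the number of friends and $T$ the number of treated friends, the relevant variance factor satisfies

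$$
\mathbb E\Big[(1-D)L\,\frac{p_f}{1-p_f}\Big]\le \mathbb E[T]
$$

for every rule if and only if the network is homophilous. A randomized experiment attains equality.

More generally, a constant $\kappa$ of the network gives the exact worst case, and uniform root-$n$ estimation is possible if and only if $\kappa<\infty$. For smooth outcome coefficients, the rate is attained without knowing the rule or the link function. An inequality for rooted trees extends the overlap guarantee to arbitrary interference of finite range.

Now consider the average partial effect of the treated share. It also requires non-participants to have some chance of *treated* friends, which strong homophily can remove. For networks built from any number of independent traits, I find the exact level of homophily at which uniform root-$n$ estimation fails, and the minimax exponent beyond it.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 gives the overlap inequality, Section 5 studies the received spillover, and Section 6 studies the partial effect. Section 7 concludes. All proofs are in the Appendix.

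## 2 Related Literature

Observational methods for networks impose positivity conditions (Forastiere, Airoldi and Mealli, 2021; Ogburn et al., 2024). Liu (2026) averages the score over network formation, which extends positivity to exposures that a person's realized degree would exclude. Without networks, limited overlap can rule out root-$n$ estimation (Khan and Tamer, 2010), and strict overlap becomes restrictive with many covariates (D'Amour et al., 2021). I know of no earlier characterization of the networks on which spillovers are estimable uniformly over selection rules.

The closest mathematical precedent comes from ecology. For finitely many types, the single-edge case of Theorem 1 is the equality of the maximum diversities of orders zero and two in Leinster and Meckes (2016, Theorem 6.1). The constant $\kappa$ is a weighted version of the program of Motzkin and Straus (1965). Related bounds appear in bandit problems with side observations (Mannor and Shamir, 2011), with a logarithmic loss for directed graphs (Alon et al., 2017). What I add is the inequality for all rooted trees and the statistical theory.

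The feasible estimator uses minimax linear weights, as in Kallus (2020), Armstrong and Kolesár (2021), and Hirshberg and Wager (2021). The weights for polynomial spillovers adapt those of Cortez-Rodriguez, Eichhorn and Yu (2023).

Section 6 uses reverse hypercontractivity (Borell, 1982). Its upper bound follows the pointwise comparison method of Mossel, Oleszkiewicz and Sen (2013, Section 7). At the exponents relevant here, their Theorem 1.12 covers homophily indices up to $2/3$, and they remark that their constant can be improved. I identify the optimal value and prove a matching statistical lower bound.

## 3 Model

I study one network of $N$ people, holding any group-level shock fixed. Outcomes are recorded for people $1,\dots,n$, where $n\le N$. The case $n=N$ is allowed.

**Assumption (Sampling and Selection).** The pairs $(C_i,D_i)$ are i.i.d., with covariates $C_i\sim F$ and $\mathbb P(D_i=1\mid C_i)=p_d(C_i)$.

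I call $p_d$ the *rule* and write $q=1-p_d$. It may be any measurable function with values in $[0,1]$.

**Assumption (Dyadic Network).** Given all covariates and treatments, the links $A_{ij}=A_{ji}$, $i<j$, are independent with probabilities $W(C_i,C_j)/(N-1)$. The kernel $W$ is symmetric. The expected degree $\ell(c)=\int W(c,c')F(dc')$ satisfies $0<\ell(c)\le\bar\ell\le (N-1)/2$.

Set $A_{ii}=0$, $L_i=\sum_jA_{ij}$ and $T_i=\sum_jA_{ij}D_j$. I drop the index for a generic person. Define the friend operator and the degree-weighted distribution by

$$
Pf(c)=\frac{1}{\ell(c)}\int W(c,c')f(c')F(dc'),\qquad \nu(f)=\frac{\mathbb E[\ell(C)f(C)]}{\mathbb E[\ell(C)]}.
$$

The friend propensity score is $p_f=Pp_d$, so $1-p_f=Pq$. Given $C_i$, the pairs $(A_{ij},D_j)$, $j\ne i$, are i.i.d. and independent of $D_i$. Hence, as in Lemma 1 of Sánchez-Becerra (2022),

$$
L\mid C,D\sim \mathrm{Bin}\big(N-1,\tfrac{\ell}{N-1}\big),\qquad T\mid C,D,L\sim\mathrm{Bin}(L,p_f). \tag{1}
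$$

**Assumption (Anonymous Outcomes).** For non-participants, $Y_i=\mu(C_i,L_i,T_i)+\varepsilon_i$ with $|\mu|\le B$. Given all links, covariates and treatments, the errors are independent and centered, with variances at most $\sigma^2$.

Here $B,\sigma>0$, and participants' outcomes play no role. Let $\mathcal M_k$ be the class in which $\mu(c,l,\cdot)$ agrees on $\{0,\dots,l\}$ with a polynomial of degree at most $k$. In $\mathcal M_1$,

$$
\mu(c,l,t)=\alpha(c,l)+\gamma(c,l)\,t/l,
$$

where $t/l=0$ if $l=0$. The random coefficients model of the source paper has this form, with $\alpha$ and $\gamma$ the conditional means of the coefficients. As in that model, friends affect the outcome only through their treatments.

The *received spillover* and, in $\mathcal M_1$, the *partial effect* are

$$
\theta=\mathbb E\big[(1-D)\{\mu(C,L,T)-\mu(C,L,0)\}\big],\qquad
\bar\gamma=\mathbb E\big[(1-D)\mathbf 1\{L>0\}\gamma(C,L)\big].
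$$

Dividing by $\mathbb P(D=0,L>0)$ turns each into an average over non-participants with friends. For $\bar\gamma$, this gives the source paper's average partial effect on the untreated.

Let $R_n(\theta,\mathcal M)$ be the minimax mean squared error over $\mu\in\mathcal M$ and the error laws, and define $R_n(\bar\gamma,\mathcal M_1)$ likewise. Estimators may use $(F,W,p_d)$ and all links, covariates and treatments. Section 5.2 dispenses with this knowledge. Limits are taken as $n\to\infty$ along any sequence $N\ge n$.

## 4 Overlap under Homophily

### 4.1 Sufficient Conditions

Define

$$
\kappa=\sup_f\frac{\nu(f)^2}{\nu(fPf)}\in[1,\infty], \tag{2}
$$

where the supremum is over bounded $f\ge0$ with $\nu(f)>0$. To interpret it, let $f(c)\in[0,1]$ be the probability of belonging to some group. Then $\nu(fPf)$ is the share of links internal to the group, and $\nu(f)^2$ is that share under random mixing.

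I call the network *homophilous* if $\kappa=1$, so that no group has fewer internal links than random mixing would give it. A bipartite network has $\kappa=\infty$.

**Proposition 1 (Link Models).**

1. If $W$ is positive semidefinite, then $\kappa=1$.
2. If $W'\le W\le bW'$, then $\kappa(W)\le b^2\kappa(W')$.
3. If $W(c,c')$ is proportional to $\mathbb P(\|c-c'\|\le U)$, for any norm on $\mathbb R^d$ and any random $U>0$, then $\kappa\le81^d$ for every $F$.

Part 1 covers random dot product graphs and the kernels $e^{a(c)+a(c')-\|c-c'\|_2}$ in any dimension. By part 2, a logit model with the same index has $\kappa\le4$ when its link probabilities are at most one half. Part 3 covers the geometric example of the source paper.

### 4.2 Overlap Results

Let $H$ be a rooted tree with $m\ge1$ edges. Give the root the covariate $c$, draw each other vertex's covariate from the kernel $P$ at its parent, and assign treatments by the rule. Let $h_H(c)$ be the probability that no non-root vertex is treated. For a single edge, $h_H=1-p_f$. Throughout, $0/0=0$ and $x/0=\infty$ for $x>0$.

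**Theorem 1 (Overlap Inequality).** For every rule and every rooted tree $H$ with $m\ge1$ edges,

$$
\nu\big(q/h_H^{1/m}\big)\le\kappa. \tag{3}
$$

Moreover, $\sup_{p_d}\nu\big(q/(1-p_f)\big)=\kappa$.

In an experiment with constant $q>0$, we have $h_H=q^m$ and the left side of (3) equals one. On a homophilous network, experiments are therefore the extreme case for every tree. The next result makes the comparison exact for the randomized saturation designs of Baird et al. (2018).

**Corollary 1 (Equivalent Experiment).** Suppose that $\ell$ is constant. Then $\kappa=1$ if and only if every rule can be matched by an experiment in the following sense. The experiment draws a saturation $S\in[0,1]$ and treats everyone independently with probability $S$, so that its friend propensity score is $S$. It produces the same measure $\mathbb P(D=0,\,(p_f,L,T)\in\cdot\,)$ as the rule.

## 5 Estimation

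### 5.1 Minimax Risk

Adapting the network propensity score weight to $\theta$ gives

$$
\hat\theta=\frac1n\sum_{i\le n}\omega_iY_i,\qquad \omega=(1-D)\frac{T-Lp_f}{1-p_f}. \tag{4}
$$

Let $V=\mathbb E[(1-D)Lp_f/(1-p_f)]$. When finite, it equals $\mathbb E[\omega^2]$.

**Theorem 2 (Uniform Root-$n$ Estimation).** In the class $\mathcal M_1$:

1. If $V<\infty$, then $\hat\theta$ is unbiased and $n\operatorname{Var}(\hat\theta)\le(\sigma^2+KB^2)V$, where $K$ depends only on $\bar\ell$.
2. For a fixed bounded $W$ and a fixed rule, $\liminf_n nR_n(\theta,\mathcal M_1)\ge\sigma^2V$.
3. Every rule satisfies $V\le\mathbb E[T]+(\kappa-1)\mathbb E[L]$, and $\sup_{p_d}V=\kappa\,\mathbb E[L]$. The bound $V\le\mathbb E[T]$ holds for all rules if and only if $\kappa=1$. Constant rules $p_d<1$ have $V=\mathbb E[T]$.

Consequently, for a fixed bounded $W$,

$$
\sup_{p_d}R_n(\theta,\mathcal M_1)=O(1/n)\quad\Longleftrightarrow\quad\kappa<\infty .
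$$

**Remark 1 (Comparison with experiments).** Parts 1 and 2 show that $\sigma^2V$ is the exact asymptotic minimax constant as $B\downarrow0$. Under homophily, an experiment maximizes this constant among rules with a given $\mathbb E[T]<\mathbb E[L]$. The comparison concerns absolute error, since $\theta$ itself changes with the rule. Under a deterministic rule, the identifying variation comes from whom a person happens to befriend.

### 5.2 A Feasible Estimator

Suppose that $\alpha$ and $\gamma$ lie in a separable reproducing kernel Hilbert space $\mathcal H$ of functions of $(c,l)$. Let its kernel be bounded by one, and let $\|\alpha\|^2+\|\gamma\|^2\le B^2$. Write $\mathsf k_i$ for the kernel section at $(C_i,L_i)$ and $X_i=T_i/L_i$. In $\mathcal H\times\mathcal H$, define

$$
\Psi_i=(1-D_i)(\mathsf k_i,X_i\mathsf k_i),\qquad \Lambda_i=(1-D_i)(0,X_i\mathsf k_i).
$$

Let $\hat w\in\mathbb R^n$ minimize the quadratic function

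$$
Q(w)=B^2\Big\|\frac1n\sum_{i\le n}(w_i\Psi_i-\Lambda_i)\Big\|^2+\frac{\sigma^2}{n^2}\sum_{i\le n}w_i^2,
$$

and set $\tilde\theta=n^{-1}\sum_{i\le n}\hat w_iY_i$. The only data needed are the respondents' values of $(Y,C,D,L,T)$.

**Theorem 3 (Unknown Rule and Link Function).** With $K$ depending only on $\bar\ell$, every rule satisfies

$$
\mathbb E(\tilde\theta-\theta)^2\le\frac{2\sigma^2+KB^2}{n}\Big(\mathbb E[T]+(\kappa-1)\mathbb E[L]\Big).
$$

Neither $p_d$ nor $W$ needs to be smooth.

### 5.3 Nonlinear and Higher-Order Spillovers

The source paper also allows interference through rooted networks. Let $H_i$ be the unlabeled rooted graph induced by the people within distance $r$ of $i$. In the class $\mathcal G_r$, the mean outcome of a non-participant is any function, bounded by $B$, of $C_i$ and of this graph marked with treatments. The estimand $\theta$ now compares the actual marking with the marking in which nobody is treated.

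**Theorem 4 (General Exposures).** Fix a bounded $W$ with $\kappa<\infty$ and $\inf\ell>0$. For all fixed $k,r\ge1$,

$$
\sup_{p_d}R_n(\theta,\mathcal M_k)\asymp n^{-2/(k+1)},\qquad
\sup_{p_d}R_n(\theta,\mathcal G_r)=\exp\big\{-(\log n)^{1/2+o(1)}\big\}.
$$

Both lower bounds already hold over constant rules.

Uniform consistency thus needs neither a functional form nor an overlap assumption.

### 5.4 Directed Links

Suppose instead that $W$ may be asymmetric and that links are independent across ordered pairs. Let $A_{ij}=1$ mean that $i$ names $j$, and let expected in-degrees also be at most $\bar\ell$. All other definitions are unchanged.

**Proposition 2 (Cost of Directed Links).** If $\kappa<\infty$, then $\sup_{p_d}R_n(\theta,\mathcal M_1)=O(n^{-1}\log n)$. This order is attained by a fixed bounded network with $\kappa=1$ and a deterministic rule that treats half the population.

## 6 The Average Partial Effect

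I return to undirected networks. Fix $\ell>0$, $\eta\in(0,1/2)$ and $\rho\in(0,1)$. Let $C=(C^1,\dots,C^J)$ consist of independent, finitely valued traits with laws $F_a$, and let

$$
W(c,c')=\ell\prod_{a=1}^JW_a(c^a,c'^a),\qquad \int W_a(x,y)F_a(dy)=1,\qquad W_a\ge1-\rho,
$$

with each $W_a$ symmetric. In the leading example, a friend copies each trait with probability $\rho$ and otherwise draws it from the population. Then $\rho$ is the homophily index of Coleman (1958).

Let $\bar R_n(\rho)$ be the supremum of $R_n(\bar\gamma,\mathcal M_1)$ over all such networks, all $J$, all admissible $N\ge n$, and all rules with $\mathbb P(D=1)\in[\eta,1-\eta]$.

Write $\psi_b(x)=x-1-(x^b-1)/b$, with $\psi_0(x)=x-1-\log x$. Define

$$
s(\rho)=\sup\big\{s\ge0:\ \psi_{-s}(1+\rho u)\le\psi_0(1+u)\text{ for all }u>-1\big\},
$$

$$
\rho^*=\sup\Big\{\rho\in(0,1):\ \frac{\rho^2u^2}{1+\rho u}\le u-\log(1+u)\text{ for all }u>-1\Big\}.
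$$

Numerically, $\rho^*\approx0.7047$, and the constraint binds near $u=-0.3$.

**Theorem 5 (Critical Homophily).** If $\rho<\rho^*$, then $\bar R_n(\rho)\asymp1/n$. If $\rho>\rho^*$, then $0<s(\rho)<1$ and

$$
\bar R_n(\rho)=n^{-2s(\rho)/(1+s(\rho))+o(1)}.
$$

**Remark 2 (The hard cases).** The lower bound uses a number of binary traits of order $\log n$ and a cutoff in their sum, much like a proxy means test. Its population size is polynomial in $n$. These networks have $\kappa=1$, so $\theta$ remains estimable at the root-$n$ rate from the same data.

## 7 Conclusion

Overlap, like unconfoundedness, can be derived from the way links form. For the spillover that non-participants receive, homophily and undirected links suffice under any selection rule. For the partial effect in networks of independent traits, the guarantee holds below a sharp level of homophily and fails above it. The upper bounds in Theorems 4 and 5 and Proposition 2 use known scores. Their counterparts with estimated scores remain open.

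## Appendix A Proofs

The letter $K$ denotes positive constants that never depend on $n$, $N$ or the rule. Lemmas 1 and 2 are stated in Section A.2. Put $\lambda_k=\mathbb P(L=k)$.

For $L'\sim\mathrm{Bin}(N-2,\ell/(N-1))$ we have $\mathbb E[Lg(L)\mid C]=\ell\,\mathbb E[g(1+L')\mid C]$. It follows that, for each fixed $j\ge1$,

$$
\mathbb E\Big[(1+L)^2\tbinom Lj\,\Big|\,C\Big]\le K\ell(C). \tag{A.1}
$$

### A.1 Main Proofs

**Proof of Proposition 1 (Link Models).** With inner products in $L^2(F)$,

$$
\kappa=\sup_{f\ge0}\frac{\langle1,Wf\rangle^2}{\langle1,W1\rangle\langle f,Wf\rangle}.
$$

Part 1 is the Cauchy–Schwarz inequality. Part 2 follows by bounding each factor.

For part 3, first take $W_u=\mathbf 1\{\|c-c'\|\le u\}$. Partition $\mathbb R^d$ into the Voronoi cells $Q_a$ of a maximal $u/2$-separated set. Each cell has diameter at most $u$. Points within distance $u$ of each other have centers within distance $2u$. By a volume comparison, each center has at most $9^d$ centers that close, counting itself. With $x_a=F(Q_a)$ and $y_a=\int_{Q_a}f\,dF$,

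$$
\langle1,W_uf\rangle\le9^d\|x\|_2\|y\|_2\le9^d\langle1,W_u1\rangle^{1/2}\langle f,W_uf\rangle^{1/2}.
$$

Integrate over the law of $U$ and apply Cauchy–Schwarz again. ∎

**Proof of Theorem 1 (Overlap Inequality).** For (3) we may assume $\kappa<\infty$. Write $P_qf=P(qf)$ and let $o$ be the root. Fix $\epsilon>0$ and define, from the leaves upward,

$$
h_v=\prod_{u\text{ child of }v}(\epsilon+P_qh_u),
$$

with empty products equal to one. Each $h_v$ is bounded and bounded away from zero. As $\epsilon\downarrow0$, $h_o$ decreases to $h_H$. Set

$$
a=h_o^{1/m},\qquad g=\prod_{v\ne o}h_v^{1/m}.
$$

There are $m$ non-root vertices, and each has exactly one parent. Hölder's inequality therefore gives

$$
P_qg\le\prod_{v\ne o}(\epsilon+P_qh_v)^{1/m}=\prod_vh_v^{1/m}=ag. \tag{A.2}
$$

Now use $g$ in a Schur test. Draw a covariate from $\nu$ and a second from $P$ given the first, and let primes denote evaluation at the second. The pair is exchangeable because $W$ is symmetric. For $f=q/a$,

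$$
\nu(fPf)=\mathbb E\frac{qq'}{aa'}\le\frac12\,\mathbb E\Big[qq'\Big(\frac{g'}{ga^2}+\frac{g}{g'a'^2}\Big)\Big]=\nu\Big(\frac{q\,P_qg}{ga^2}\Big)\le\nu(f),
$$

where the last step is (A.2). By (2), $\nu(f)^2\le\kappa\nu(f)$, so $\nu(f)\le\kappa$. Monotone convergence as $\epsilon\downarrow0$ proves (3).

For the last claim, any $f$ in (2) can be rescaled to serve as $q$. If $\nu(q/Pq)$ is finite, Cauchy–Schwarz gives $\nu(q)^2\le\nu(q/Pq)\,\nu(qPq)$. The supremum over rules is thus at least $\kappa$. ∎

**Proof of Corollary 1 (Equivalent Experiment).** Here $\nu=F$. If $\kappa=1$, then $\mathbb P(D=0,p_f=1)=0$, and the measure $x^{-1}\mathbb P(D=0,\,1-p_f\in dx)$ on $(0,1]$ has mass at most one. Put the remaining mass at zero and use the result as the law of $1-S$.

In the experiment, a person is untreated with probability $1-S$, which cancels the factor $x^{-1}$. The laws of $p_f$ on $\{D=0\}$ therefore agree, and (1) extends the agreement to $(p_f,L,T)$.

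Conversely, every such experiment has $\mathbb E[(1-D)/(1-S)]\le1$. If every rule can be matched, Theorem 1 gives $\kappa=1$. ∎

**Proof of Theorem 2 (Uniform Root-$n$ Estimation).** *Part 1.* If $V<\infty$, then $p_f<1$ almost surely on $\{D=0\}$. With $X=T/L$, (1) gives

$$
\mathbb E[\omega\mid C,D,L]=0,\qquad \mathbb E[\omega X\mid C,D,L]=\mathbb E[(1-D)X\mid C,D,L]. \tag{A.3}
$$

This proves unbiasedness. Also $\mathbb E[\omega^2\mid C,D,L]=(1-D)Lp_f/(1-p_f)$, so (A.1) gives $\mathbb E[(1+L)^2\omega^2]\le KV$. Apply Lemma 1.

*Part 2.* Suppose first that $\mathbb P(D=0,p_f=1)>0$, and take $\mu=B\mathbf 1\{p_f=1,l\ge1\}(t/l-1)$. Then $\mathbb E[(1-D)\mu^2]=0$, while $\theta\ge B\,\mathbb E[q\mathbf 1\{p_f=1\}(1-e^{-\ell})]>0$. By Lemma 2, the risk stays bounded away from zero.

Otherwise, for an integer $M>\bar\ell$, take

$$
\mu=\frac B{M^2}\,\frac{t-lp_f}{1-p_f}\,\mathbf 1\{l\le M,\ 1-p_f\ge1/M\}\in\mathcal M_1.
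$$

Let $V_M$ be $V$ with this indicator inserted. Then $\theta=BV_M/M^2$ and $\mathbb E[(1-D)\mu^2]=B^2V_M/M^4$. Markov's inequality for $L'$ shows that, for every $N$,

$$
V_M\ge v_M:=\Big(1-\frac{\bar\ell}M\Big)\,\mathbb E\Big[\frac{q\ell p_f}{1-p_f}\mathbf 1\{1-p_f\ge1/M\}\Big].
$$

The bound in Lemma 2 is increasing in $V_M$, so $\liminf nR_n\ge\sigma^2v_M$. Let $M\to\infty$.

*Part 3.* Symmetry gives $\mathbb E[T]=\mathbb E[\ell p_f]=\mathbb E[\ell p_d]$. Hence

$$
V=\mathbb E[L]\{\nu(q/Pq)-\nu(q)\}=\mathbb E[T]+\mathbb E[L]\{\nu(q/Pq)-1\}.
$$

Replacing $q$ by $\epsilon q$ leaves $\nu(q/Pq)$ unchanged and sends $\nu(q)$ to zero as $\epsilon\downarrow0$. Every claim in part 3 now follows from Theorem 1. The final equivalence follows from parts 1–3. ∎

**Proof of Theorem 3 (Unknown Rule and Link Function).** Assume $\kappa<\infty$. Put $\tau=(\alpha,\gamma)$ and $\theta_n=n^{-1}\sum_{i\le n}\langle\tau,\Lambda_i\rangle$, so that $\mathbb E\theta_n=\theta$. The minimizer $\hat w$ vanishes on participants and does not depend on outcomes.

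Condition on links, covariates and treatments. The two terms of $Q(\hat w)$ bound the squared mean and the variance of $\tilde\theta-\theta_n$. Therefore

$$
\mathbb E(\tilde\theta-\theta_n)^2\le\mathbb EQ(\hat w)\le\mathbb EQ(\omega),
$$

with $\omega$ as in (4).

By (A.3), $\omega\Psi-\Lambda$ has mean zero. Moreover, $\|\omega\Psi\|^2\le2\omega^2$ and $\|\Lambda\|^2\le(1-D)T$. By (A.1), both bounds have expectation at most $KV$ after multiplication by $(1+L)^2$. Lemma 1 then yields

$$
\mathbb EQ(\omega)\le(\sigma^2+KB^2)V/n,\qquad \operatorname{Var}(\theta_n)\le KB^2V/n.
$$

Combine these with $(x+y)^2\le2x^2+2y^2$ and part 3 of Theorem 2. ∎

**Proof of Theorem 4 (General Exposures).** Write $\underline\ell=\inf\ell$ and $\bar W=\sup W$, and take $n$ large.

*Lower bounds.* Take $q\equiv\delta=n^{-1/(k+1)}$ and $\mu=B\mathbf 1\{l=k,t=0\}$, which belongs to both $\mathcal M_k$ and $\mathcal G_r$. Then

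$$
|\theta|=B\lambda_k\delta(1-\delta^k),\qquad \mathbb E[(1-D)\mu^2]\le B^2/n.
$$

Lemma 2 gives a risk of at least $\lambda_k^2\delta^2/K$, with $K$ independent of $k$. By (1), $\lambda_k\ge(\underline\ell/k)^ke^{-2\bar\ell}$. For fixed $k$ this proves the first lower bound. Taking $k=\lceil\sqrt{\log n}\rceil$ gives the lower bound $\exp(-K\sqrt{\log n}\log\log n)$ for $\mathcal G_r$.

*Upper bound for $\mathcal M_k$.* For each friend $j$, put $\xi_j=(p_f-D_j)/(1-p_f)$. Given $(C,D,L)$ with $p_f<1$, these variables are i.i.d. and centered, with variance $p_f/(1-p_f)$. They satisfy

$$
\prod_j(1+\xi_j)=\mathbf 1\{T=0\}(1-p_f)^{-L}.
$$

A polynomial of degree at most $k$ in $T$ is orthogonal to every product of more than $k$ distinct $\xi_j$. Define, with $I$ ranging over sets of friends,

$$
\omega=-(1-D)\mathbf 1\{Pq\ge\delta\}\sum_{1\le|I|\le k}\ \prod_{j\in I}\xi_j .
$$

This is a function of $(C,D,L,T)$. By the two preceding facts, $\mathbb E[\omega Y]$ equals the contribution to $\theta$ from $\{Pq\ge\delta\}$.

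By Theorem 1, the bias is at most $2B\,\mathbb E[q\ell\mathbf 1\{Pq<\delta\}]\le K\delta$. Orthogonality and (A.1) give

$$
\mathbb E[(1+L)^2\omega^2]\le K\delta^{1-k}\,\mathbb E[q\ell/Pq]\le K\delta^{1-k}.
$$

Lemma 1 bounds the risk by $K(\delta^2+\delta^{1-k}/n)$. Take $\delta=n^{-1/(k+1)}$.

*Upper bound for $\mathcal G_r$.* Let $Z_i$ indicate that no non-root vertex of $H_i$ is treated. Let $e_i=e(C_i,H_i)=\mathbb P(Z_i=1\mid C_i,H_i)$, and use the weights

$$
\omega_i=(1-D_i)\mathbf 1\{e_i\ge n^{-1/4}\}(1-Z_i/e_i).
$$

Given $C_i$, the treatment $D_i$ is independent of $(H_i,Z_i)$. The bias is therefore at most $2B\,\mathbb P(D_i=0,\,e_i<n^{-1/4})$.

Consider a tree $H$ with $m\ge1$ edges that can occur as $H_i$. The event that the neighborhood is a given labeled copy of $H$ requires $m$ links to be present and at most $(m+1)(N-1)$ other links to be absent. Given all covariates, the absences have probability between $e^{-4\bar Wm}$ and one.

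Also $W(c,c')F(dc')=\ell(c)P(c,dc')$, with $\underline\ell\le\ell\le\bar W$. Given the event and the root's covariate, the other covariates thus have density at least $b^m$ relative to the chain that defines $h_H$, where $b=e^{-4\bar W}\underline\ell/\bar W$. Hence $e(c,H)\ge b^mh_H(c)$. Theorem 1 and Markov's inequality give

$$
\mathbb P\big(D=0,\ e(C,H)<n^{-1/4}\big)\le Kn^{-1/(4m)}. \tag{A.4}
$$

The network can be coupled as a subgraph of an Erdős–Rényi graph with link probability $\bar W/(N-1)$. Counting short paths and cycles shows that $H_i$ contains a cycle with probability at most $K/N$. Comparison with a branching process shows that the size of a ball of fixed radius has every exponential moment bounded uniformly in $N$.

There are at most $4^m$ rooted trees with $m$ edges, and isolated people have $e_i=1$. Summing (A.4) over trees with at most $M=\lfloor\sqrt{\log n}/4\rfloor$ edges bounds the bias by

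$$
K\big(N^{-1}+e^{-M}+4^Mn^{-1/(4M)}\big)\le Ke^{-\sqrt{\log n}/4}.
$$

Finally, $|\omega_i|\le n^{1/4}$, so the errors contribute at most $\sigma^2n^{-1/2}$ to the variance. Deleting person $j$ changes the weighted sum of mean outcomes by at most $2Bn^{1/4}m_j$, where $m_j$ counts the respondents within distance $r$ of $j$. The sum $\sum_j\mathbb E m_j^2$ is at most $n$ times the second moment of the size of a ball of radius $2r$. Inequality (A.7) below then bounds the remaining variance by $Kn^{-1/2}$. ∎

**Proof of Proposition 2 (Cost of Directed Links).** For $f=q\mathbf 1\{Pq\le x\}$ we have $\nu(fPf)\le x\nu(f)$, so $\nu(f)\le\kappa x$. Writing $1/y=1+\int_y^1x^{-2}dx$ then gives

$$
\nu\big(q\mathbf 1\{Pq>1/n\}/Pq\big)\le1+\kappa\log n.
$$

Restrict the weight (4) to $\{Pq>1/n\}$. Its bias is $O(1/n)$, and Lemma 1 bounds its variance by $Kn^{-1}\log n$.

For the example, let $C$ be uniform on $[0,1)$ and let

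$$
W(c,c')=2\cdot\mathbf 1\{(c'-c)\bmod1\in(0,1/2)\}.
$$

Then $\ell=1$ and $W(c,c')+W(c',c)=2$ almost everywhere, so $\kappa=1$. Treat those with $C\ge1/2$. Among non-participants, $Pq=1-2C$ is uniform on $(0,1]$.

Take $\delta=n^{-1/2}$ and $\mu=B\mathbf 1\{l=1,t=0\}\min(1,\delta/Pq)$. Direct integration gives

$$
|\theta|\ge\tfrac12B\lambda_1\delta\log(1/\delta),\qquad
\mathbb E[(1-D)\mu^2]=\tfrac12B^2\lambda_1\delta^2\{\tfrac12+\log(1/\delta)\}.
$$

Since $\lambda_1\ge e^{-2}$, Lemma 2 completes the proof. ∎

**Proof of Theorem 5 (Critical Homophily).** *Step 1: a scalar inequality.* For $s\ge0$ and $0\le b\le1/2$, consider the ratio $\psi_{-s}(1+\rho u)/\psi_b(1+u)$. It extends to a jointly continuous function of $(u,s,b,\rho)$ with $u\in[-1,\infty]$. Its value is $\rho^2(1+s)/(1-b)$ at $u=0$, $\rho$ at $u=\infty$, and $b\psi_{-s}(1-\rho)/(1-b)$ at $u=-1$. Its maximum over $u$ is therefore continuous in $(s,b,\rho)$.

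Let $b=0$. Both endpoint values are then below one, and at interior points the ratio is strictly increasing in $s$ and in $\rho$. So if the maximum is at most one, lowering $s$ or $\rho$ makes it strictly less than one. At $s=0$ the maximum is at most $\rho$, by convexity of $\psi_0$. Since $\psi_{-1}(1+\rho u)=\rho^2u^2/(1+\rho u)$, continuity gives

$$
s(\rho)>0,\qquad \rho<\rho^*\Rightarrow s(\rho)>1,\qquad \rho>\rho^*\Rightarrow s(\rho)<1.
$$

It also shows that, for each $0<s<s(\rho)$, there is $b\in(0,1/2]$ with

$$
\psi_{-s}(1+\rho u)\le\psi_b(1+u)\quad\text{for all }u>-1. \tag{A.5}
$$

*Step 2: the upper bound.* Let $\mathbb E_a$ average over trait $a$, and put $\Gamma_a=\rho I+(1-\rho)\mathbb E_a$. For a positive function $f$ of one trait with $\mathbb Ef=1$, apply (A.5) at $u=f-1$ and take expectations:

$$
\mathbb E(\Gamma_af)^{-s}\le1+\frac sb(1-\mathbb Ef^b)\le(\mathbb Ef^b)^{-s/b}.
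$$

Writing $\|f\|_x=(\mathbb Ef^x)^{1/x}$, this says $\|\Gamma_af\|_{-s}\ge\|f\|_b$. The inequality passes to products. With a second subscript naming the coordinate that is integrated,

$$
\|\Gamma_1\Gamma_2f\|_{-s}\ge\big\|\,\|\Gamma_2f\|_{b,1}\big\|_{-s,2}\ge\big\|\Gamma_2\|f\|_{b,1}\big\|_{-s,2}\ge\|f\|_b,
$$

where the middle step uses concavity of $\|\cdot\|_b$. By induction it holds for $\Gamma=\bigotimes_a\Gamma_a$. It extends to $f\ge0$ by taking limits.

Let $P_a$ be the operator with kernel $W_a$. Since $W_a\ge1-\rho$, the operator $\Pi_a=(P_a-(1-\rho)\mathbb E_a)/\rho$ is Markov and preserves $F_a$, and $P_a=\Gamma_a\Pi_a$. Thus $p_f=\Gamma f$ for some $f\in[0,1]$ with $\mathbb Ef\ge\eta$. It follows that $\mathbb Ep_f^{-s}\le\eta^{-s/b}$. The same bound holds for $1-p_f$. So $v=p_f(1-p_f)$ satisfies $\mathbb Ev^{-s}\le K$, uniformly over the class.

Now let $s\le1$ as well, and use $\omega=(1-D)\mathbf 1\{v\ge\delta\}(T-Lp_f)/v$. By (1), its bias for $\bar\gamma$ is at most $2B\,\mathbb P(v<\delta)\le K\delta^s$. By Lemma 1, its variance is at most $K\delta^{s-1}/n$. The choice $\delta=n^{-1/(1+s)}$ gives risk at most $Kn^{-2s/(1+s)}$. Take $s=1$ if $\rho<\rho^*$, and let $s\uparrow s(\rho)$ if $\rho>\rho^*$.

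*Step 3: the lower bound.* Lemma 2 with $p_d\equiv1/2$ and $\mu=Bt/l$ gives a lower bound of order $1/n$.

Suppose now that $\rho>\rho^*$, and fix $s\in(s(\rho),1)$. Choose $u>-1$ with $\psi_{-s}(1+\rho u)>\psi_0(1+u)$. Take a binary trait that equals one with probability $\zeta$, and set $f(1)=1+u$ and $f(0)=1-\zeta u/(1-\zeta)$. Then $\mathbb Ef=1$ and

$$
\log\mathbb E(\Gamma_1f)^{-s}+s\,\mathbb E\log f=s\zeta\{\psi_{-s}(1+\rho u)-\psi_0(1+u)\}+O(\zeta^2).
$$

Fix $\zeta$ small enough that $f>0$ and this expression is positive. After rescaling $f$, we have $\mathbb E\log f=0$ and $z:=\mathbb E(\Gamma_1f)^{-s}>1$.

Use $J$ independent copies of this trait, with $P_a=\Gamma_a$. The kernel is positive semidefinite, so $\kappa=1$. Treat a person when $\prod_af(C^a)\ge1$. By the central limit theorem, the treated share tends to $1/2$ as $J\to\infty$. Since $p_d\le\prod_af(C^a)$,

$$
p_f\le G:=\prod_a(\Gamma_1f)(C^a).
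$$

Tilt each trait's law by the density $(\Gamma_1f)^{-s}/z$, and let $\beta$ be the tilted mean of $-\log\Gamma_1f$. Relative entropy is nonnegative, so $s\beta\ge\log z>0$. Fix $0<\epsilon<(\log z)/(2s)$ and put $\delta_J=e^{-J(\beta-\epsilon)}$, which tends to zero geometrically.

For large $J$, the event $e^{-J(\beta+\epsilon)}\le G\le\delta_J$ has tilted probability at least $1/2$. Undoing the tilt gives, for large $J$,

$$
\mathbb P(p_f\le\delta_J)\ge\tfrac12z^Je^{-sJ(\beta+\epsilon)}\ge2\delta_J^s.
$$

Theorem 1, with treated and untreated exchanged, gives $\mathbb P(D=1,p_f\le\delta_J)\le\delta_J$. Therefore

$$
x:=\mathbb P(D=0,\,p_f\le\delta_J)\ge\delta_J^s.
$$

Let $J$ be the first integer with $\delta_J\le n^{-1/(1+s)}$. Take $N\ge n$ large enough for the Dyadic Network assumption to hold. For $\mu=B\mathbf 1\{p_f\le\delta_J,\,l=1\}\,t$,

$$
\bar\gamma=B\lambda_1x,\qquad \mathbb E[(1-D)\mu^2]\le B^2x\delta_J,\qquad \lambda_1\ge\ell e^{-2\ell}.
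$$

Lemma 2 gives

$$
\bar R_n(\rho)\ge\frac1K\,\frac{x^2}{nx\delta_J+1}\ge\frac{\delta_J^{2s}}{2K}.
$$

The last expression is of order $n^{-2s/(1+s)}$. Let $s\downarrow s(\rho)$. ∎

### A.2 Supporting Lemmas

Both lemmas hold for undirected and directed networks.

**Lemma 1 (Network Dependence).** Let $\phi_i=\phi(C_i,D_i,L_i,T_i)$ take values in a separable Hilbert space. With $K$ depending only on $\bar\ell$,

$$
\mathbb E\Big\|\sum_{i\le n}(\phi_i-\mathbb E\phi_i)\Big\|^2\le Kn\,\mathbb E[(1+L)^2\|\phi\|^2].
$$

In particular, real weights $\omega_i$ of this form that vanish on participants satisfy

$$
n\operatorname{Var}\Big(\frac1n\sum_{i\le n}\omega_iY_i\Big)\le\sigma^2\mathbb E[\omega^2]+KB^2\,\mathbb E[(1+L)^2\omega^2]. \tag{A.6}
$$

**Lemma 2 (Information Bound).** Let $\vartheta$ be $\theta$ or $\bar\gamma$, and let $\mathcal M$ be one of the outcome classes on which it is defined. For every $\mu\in\mathcal M$,

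$$
R_n(\vartheta,\mathcal M)\ge\frac{\vartheta(\mu)^2}{n\,\mathbb E[(1-D)\mu^2]/\sigma^2+\pi^2}.
$$

### A.3 Proofs of Supporting Lemmas

**Proof of Lemma 1 (Network Dependence).** Generate links from independent uniform shocks. Group $(C_j,D_j)$ with the shocks of pairs whose larger index is $j$. These blocks are independent.

For a statistic $\Phi$, let $\Phi^{(j)}$ be its value after deleting person $j$. It does not depend on block $j$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1), applied to each coordinate, gives

$$
\mathbb E\|\Phi-\mathbb E\Phi\|^2\le\sum_{j\le N}\mathbb E\|\Phi-\Phi^{(j)}\|^2. \tag{A.7}
$$

Take $\Phi=\sum_{i\le n}\phi_i$ and put $M_j=\sum_iA_{ij}$. By Cauchy–Schwarz,

$$
\|\Phi-\Phi^{(j)}\|^2\le2\cdot\mathbf 1\{j\le n\}\|\phi_j\|^2+4M_j\sum_{i\le n}A_{ij}\big(\|\phi_i\|^2+\|\phi_i^{(j)}\|^2\big).
$$

Fix $i\ne j$. Condition on $(C_i,D_i,C_j,D_j)$ and on all pairs $(A_{ik},A_{ik}D_k)$. These variables determine $\phi_i$ and $\phi_i^{(j)}$. For $k\ne i,j$ with $A_{ik}=0$, the conditional probability that $A_{kj}=1$ is at most

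$$
\frac{\bar\ell/(N-1)}{1-\bar\ell/(N-1)}\le\frac{2\bar\ell}{N-1}.
$$

On $\{A_{ij}=1\}$, the conditional mean of $M_j$ is thus at most $L_i+2\bar\ell$. Therefore

$$
\sum_j\mathbb E[M_jA_{ij}\|\phi_i\|^2]\le\mathbb E[L(L+2\bar\ell)\|\phi\|^2].
$$

Given $C_i$, the link $A_{ij}$ is independent of $(L_i-A_{ij},\phi_i^{(j)})$, and its odds are at most $2\bar\ell/(N-1)$. On $\{A_{ij}=0\}$ we have $\phi_i^{(j)}=\phi_i$. Comparing the two values of the link gives

$$
\sum_j\mathbb E[M_jA_{ij}\|\phi_i^{(j)}\|^2]\le2\bar\ell\,\mathbb E[(L+1+2\bar\ell)\|\phi\|^2].
$$

Summing over $i\le n$ proves the first claim. For (A.6), condition on links, covariates and treatments, and apply the first claim to $\phi=\omega\mu$. ∎

**Proof of Lemma 2 (Information Bound).** Give non-participants the mean $y\mu$, for $y\in[-1,1]$, and independent $\mathcal N(0,\sigma^2)$ errors. Give participants the outcome zero. The estimand is then $y\vartheta(\mu)$, and the Fisher information for $y$ is $\mathcal I=n\,\mathbb E[(1-D)\mu^2]/\sigma^2$.

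The prior density $\cos^2(\pi y/2)$ has Fisher information $\pi^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $y$ below by $1/(\mathcal I+\pi^2)$. Multiplying by $\vartheta(\mu)^2$ proves the lemma. ∎
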